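\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\renewcommand*{\leq}{\leqslant}
\renewcommand*{\geq}{\geqslant}

\begin{document}

\title{Uniformly fast Engset computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Engset formula defines the blocking probability of a queue with $N$
sources and $m<N$ servers implicitly. Azimzadeh and Carpenter showed that
Newton's method finds it when the per-source traffic is at most one, and
conjectured a convexity property that would lift this restriction. We prove
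the conjecture, together with a quadratic error bound valid for every traffic
level and every initial guess in $[0,1]$. For $N\geq m+2$ and a fixed relative
tolerance, the worst-case number of Newton iterations has order
$1+\ln(N/(N-m))$. We then give a variant, with an explicit initial guess, whose
relative error after $n\geq4$ iterations in exact arithmetic is at most
$10^{-2^{n-4}}$ for all parameters. We also determine exactly when the
classical fixed point iteration converges, and extend a Tur\'an-type inequality.
\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, Newton's method,
log-concavity, Tur\'an-type inequality}

\noindent{\small\emph{MSC2020}: 33C05, 65H05, 90B22}

\section{Introduction}

In the Engset model, $N$ sources share $m$ servers, and a request that finds
every server busy is lost. Given the offered traffic per source $\alpha$, the
\emph{blocking probability} $P^{\star}$ is the solution in $[0,1]$ of
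\begin{equation}
 P=f(P),\qquad
 f(P)=\frac{\binom{N-1}{m}M(P)^{m}}{\sum_{k=0}^{m}\binom{N-1}{k}M(P)^{k}},
 \qquad M(P)=\frac{\alpha}{1-\alpha(1-P)},
 \label{eq:engset}
\end{equation}
where $f$ is extended by continuity to $P=1-1/\alpha$. The textbook way to
solve \eqref{eq:engset} is to iterate $f$ \cite[page 489]{keshav}.

The closest earlier work is that of Azimzadeh and Carpenter \cite{ac}. They
proved that $P^{\star}$ exists and is unique, observed that the iterates of $f$
can diverge, and showed that Newton's method converges globally if
$\alpha\leq1$ \cite[Theorem 6]{ac}. Their theorem gives no bound on the number
of iterations. They reduced the case $\alpha>1$ to the conjecture that $f$ is
convex on $[0,\infty)$ \cite[Conjecture 8]{ac}. We know of no later progress on
either point.

We prove the conjecture and show that Newton's method obeys a global quadratic
error bound for every $\alpha>0$ (Theorem \ref{thm:newton}). The resulting
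iteration count depends on the queue, and this dependence is real (Theorem
\ref{thm:lower}). Our main result removes it: after a change of variables and
with an explicit initial guess, eight Newton iterations give relative error at
most $10^{-16}$ for \emph{every} $0<m<N$ and $\alpha>0$ (Theorem
\ref{thm:uniform}). For the iterates of $f$, we replace the sufficient
conditions of \cite{ac} by a necessary and sufficient one (Theorem
\ref{thm:fixed}).

\begin{rem*}
All error bounds below refer to exact arithmetic. We bound relative errors,
since $P^{\star}$ can be exponentially small in $m$.
\end{rem*}

\section{Properties of the Engset formula}

As in \cite{ac}, we exclude the degenerate queues.

\begin{asm*}
The integers $m$ and $N$ satisfy $0<m<N$, and $\alpha>0$.
\end{asm*}

Throughout, $s=N-m-1$ and $\beta=1/\alpha$. Write $(c)_k$ and $c^{(k)}$ for the
rising and falling factorials. Dividing the denominator of $f$ by its numerator
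gives the representation of \cite[Lemma 9]{ac}:
\begin{equation}
 f(P)=\frac{1}{H(P+\beta)},\qquad
 H(x)=\sum_{k=0}^{m}\frac{m^{(k)}}{(s+1)_k}(x-1)^k
 ={}_2F_1(1,-m;N-m;1-x).
 \label{eq:H}
\end{equation}
The polynomial $H$ does not depend on $\alpha$. Convexity of $f$ was previously
known on $[1-\beta,\infty)$ \cite[Lemma 2]{ac}. The first lemma settles the
conjecture.

\begin{lem}\label{lem:convex}
$H$ has nonnegative coefficients in powers of $x$, and $(1/H)''>0$ on
$(0,\infty)$. In particular, $f>0$, $f'<0$ and $f''>0$ on $[0,\infty)$.
\end{lem}

The second concerns the \emph{Schwarzian derivative}
$\mathcal{S}f=f'''/f'-\frac32(f''/f')^2$.

\begin{lem}\label{lem:schwarz}
On $[0,\infty)$, $\mathcal{S}f<0$ if $m\geq2$, and $\mathcal{S}f=0$ if $m=1$.
\end{lem}

To state the third, let
\[
 \kappa(P)=-\frac{f'(P)}{f(P)},\qquad
 \Lambda(P)=m(P+\beta)-(N-1)+sf(P),
\]
\[
 B=\max\left\{0,\,1-\frac{m\beta}{N-1}\right\},\qquad x_B=B+\beta.
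\]

\begin{lem}\label{lem:ode}
For $P\geq0$ and $x=P+\beta$,
\begin{equation}
 x(x-1)\kappa(P)=\Lambda(P).\label{eq:ode}
\end{equation}
Moreover, $x_B\geq1$ and $B<P^{\star}<1$.
\end{lem}

All proofs are collected in Appendix \ref{sec:proofs}.

\section{Computation}

\subsection{Fixed point iteration}

The \emph{fixed point iteration} is
\[
 P_0\in[0,1],\qquad P_{n+1}=f(P_n).
\]
Its iterates may exceed one when $\alpha>1$, but they remain in $[0,\infty)$.
Its behaviour is governed by a \emph{critical traffic} $\alpha_c$ that depends
only on $m$ and $N$. If $N\geq2m$, put $\alpha_c=\infty$. Otherwise, put
\[
 \alpha_c=\frac{1}{\xi-1/H(\xi)},\qquad
 \text{where }\xi>1\text{ solves }H'(\xi)=H(\xi)^2.
\]
There is exactly one such $\xi$: by Lemma \ref{lem:convex}, $H'/H^2$ decreases
strictly on $[1,\infty)$ from $m/(N-m)$ to zero.

\begin{thm}\label{thm:fixed}
If $\alpha\leq\alpha_c$, the fixed point iteration converges to $P^{\star}$
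from every $P_0\in[0,1]$. If $\alpha>\alpha_c$, then $f$ has exactly one cycle
of period two in $[0,\infty)$, and the iteration approaches that cycle from
every $P_0\in[0,1]$ other than $P^{\star}$.
\end{thm}

The proof uses Lemma \ref{lem:schwarz} to pass from local to global stability,
an idea due to Allwright \cite{allwright} and Singer \cite{singer}. Two
conditions that need no computation follow.

\begin{cor}\label{cor:fixed}
The fixed point iteration converges to $P^{\star}$ if $N\geq2m$, and also if
$\alpha\leq1/2$. Both conditions are sharp: $\alpha_c$ is finite whenever
$N<2m$, and its infimum over all $m$ and $N$ is $1/2$.
\end{cor}

In \cite[Corollary 5]{ac}, the condition $N\geq2m$ had to be combined with
$\alpha\leq1$.

\subsection{Newton's method}

By \emph{Newton's method} we mean the iteration studied in \cite{ac}:
\[
 P_0\in[0,1],\qquad P_{n+1}=P_n-\frac{f(P_n)-P_n}{f'(P_n)-1}.
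\]
Convexity of $f$ alone gives convergence. Because $1/f$ is convex as well, we
also obtain a rate. The residual
\[
 e_n=1-P_n/f(P_n)
\]
is at least squared at each step, as in the classical Newton iteration for a
reciprocal.

\begin{thm}\label{thm:newton}
Let $q=|f'(0)|/(1+|f'(0)|)<1$. For every $\alpha>0$ and $P_0\in[0,1]$, Newton's
method satisfies $0<P_1\leq P_2\leq\cdots\leq P^{\star}$ and, for $n\geq1$,
\[
 e_{n+1}\leq q^2e_n^2,\qquad
 0\leq1-\frac{P_n}{P^{\star}}\leq e_n\leq q^{2^n-2}.
\]
If $\alpha\leq1$, then $q\leq m/N$. If $N\geq m+2$, then $q\leq(m+1)/N$. If
$N=m+1$, then $|f'(0)|=m\alpha^N$.
\end{thm}

Thus $e_n$ is a computable bound on the relative error. That error is at most
$\epsilon\in(0,1)$ as soon as
\begin{equation}
 n\geq\lg\left(2+\frac{\ln(1/\epsilon)}{1-q}\right),\label{eq:count}
\end{equation}
where $\lg=\log_2$. Note that $1/(1-q)\leq2N/(N-m)$ if $\alpha\leq1$ or
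$N\geq m+2$. The next result gives lower bounds.

\begin{thm}\label{thm:lower}
Suppose that Newton's method is started at $P_0=0$ and that
$P_n\geq P^{\star}/2$.
\begin{enumerate}
\item[(i)] If $\alpha=m/(N-1)$, then
$n\geq\dfrac{1}{56}\ln\dfrac{N}{7(N-m)}$.
\item[(ii)] If $N=m+1$ and $\alpha>1$, then $n\geq m\ln\dfrac{1+\alpha}{2}$.
\end{enumerate}
\end{thm}

Fix a relative tolerance $\epsilon\leq1/2$. For $N\geq m+2$, the number of
iterations in the worst case over $\alpha$ and $P_0$ therefore has order
exactly $1+\ln(N/(N-m))$. For $N=m+1$ and fixed $\alpha>1$, the worst case over
$P_0$ has order exactly $N$.

\subsection{A uniformly fast method}

We make three changes to Newton's method. We measure $P$ from the lower bound
$B$, writing $P=B+y$. We take $y^2$ as the unknown. Finally, we seek the root of
\[
 \psi(P)=\ln\bigl(P/f(P)\bigr),\qquad\text{for which}\qquad
 \psi'(P)=1/P+\kappa(P).
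\]
The result is the \emph{logarithmic Newton method}
\begin{equation}
 P_n=B+y_n,\qquad
 y_{n+1}=\sqrt{y_n^2-2y_n\,\frac{\psi(P_n)}{\psi'(P_n)}}.
 \label{eq:log}
\end{equation}
To start it, compute
\begin{equation}
 R=\frac12\ln\frac{1+\kappa(B)f(B)}{1+\kappa(B)B},\label{eq:R}
\end{equation}
which is positive because $B<P^{\star}$, and let $y_0$ be the positive root of
\begin{equation}
 my^2+\bigl(2\Lambda(B)-Rx_B\bigr)y-2Rx_B(x_B-1)=0.\label{eq:start}
\end{equation}
There is exactly one positive root. Indeed, the constant term is negative if
$x_B>1$, while $x_B=1$ gives $\Lambda(B)=0$ and $y_0=R/m$.

\begin{thm}\label{thm:uniform}
For all $0<m<N$ and $\alpha>0$, the iteration \eqref{eq:log} started from
\eqref{eq:start} is well defined, satisfies
$B<P_0\leq P_1\leq\cdots\leq P^{\star}$, and
\[
 0\leq1-\frac{P_n}{P^{\star}}\leq10^{-2^{n-4}}\qquad\text{for }n\geq4.
\]
\end{thm}

The proof has two parts. The initial guess is always within a factor $32/3$ of
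$P^{\star}-B$. Between $B$ and $P^{\star}$, the function $\psi$ is concave in
$y^2$ and convex in $\ln y$, which leads to an error recursion containing none
of the parameters.

\section{Comparison of methods}

Table \ref{tab:compare} lists the guarantees. One evaluation of $f$ and $f'$
takes $O(m)$ arithmetic operations by \eqref{eq:H}. The logarithmic Newton
method uses one evaluation to start and one per iteration, so nine evaluations
always give relative error at most $10^{-16}$. By Theorem \ref{thm:lower}, no
fixed number suffices for Newton's method with an arbitrary initial guess.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Parameters & Iterations sufficient for error $\epsilon$\\
\midrule
Bisection & all & $\lceil\lg(1/\epsilon)\rceil$\\
Fixed point & $\alpha>\alpha_c$ & diverges unless $P_0=P^{\star}$\\
Newton & $\alpha\leq1$ or $N\geq m+2$ &
 $\lceil\lg(2+\frac{2N}{N-m}\ln(1/\epsilon))\rceil$\\
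Newton & $N=m+1$ & $\lceil\lg(2+(1+m\alpha^N)\ln(1/\epsilon))\rceil$\\
Logarithmic Newton & all & $4+\lceil\lg\log_{10}(1/\epsilon)\rceil$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $0<\epsilon\leq1/10$. The error is absolute for
bisection and relative for the Newton methods.\label{tab:compare}}
\end{table}

Theorem \ref{thm:fixed} also accounts for the failures recorded in
\cite[Table 1]{ac}, where $N=20$. Its proof shows that $\alpha\leq\alpha_c$ is
equivalent to $|f'(P^{\star})|\leq1$, and \eqref{eq:ode} gives
\[
 |f'(P^{\star})|=
 \frac{P^{\star}\bigl(m\beta-(N-1)(1-P^{\star})\bigr)}
 {(P^{\star}+\beta)(P^{\star}+\beta-1)}.
\]
With the tabulated probabilities, this is about $0.97$ and $1.11$ for
$\alpha=1$ and $m=12,13$. It is about $0.89$ and $1.07$ for $\alpha=2$ and
$m=10,11$. The recorded failures begin at $m=13$ and $m=11$, respectively. None
is recorded for $\alpha=1/4$ or $\alpha=1/2$, as Corollary \ref{cor:fixed}
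predicts.

\section{A Tur\'an-type inequality}

For a positive integer $b$ and a real $c>0$, let
\begin{equation}
 h_k(x)={}_2F_1(1+k,-b+k;c+k;-x),\qquad0\leq k\leq b.\label{eq:h}
\end{equation}
Tur\'an-type inequalities for hypergeometric functions under shifts of their
parameters are studied in \cite{kk,ks}. For the family \eqref{eq:h}, the
nonstrict form of the inequality below was obtained for $k=1$ and $x\geq0$ in
\cite[Theorem 7]{ac}. The argument behind Lemmas \ref{lem:convex} and
\ref{lem:schwarz} covers every $k$, and determines for which $c\geq1$ the range
extends to $x>-1$.

\begin{thm}\label{thm:turan}
Let $0<k<b$ be integers and $c>0$. Then
\begin{equation}
 (b-k+1)(c+k)\,h_k(x)^2>(b-k)(c+k-1)\,h_{k-1}(x)h_{k+1}(x)
 \label{eq:turan}
\end{equation}
for $x\geq0$. If $c=1$ or $c\geq2$, it holds for all $x>-1$. If $1<c<2$, it is
reversed for $x$ sufficiently close to $-1$.
\end{thm}

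\section{Future work}

The logarithmic Newton method evaluates $H$ only at points $x\geq1$, where the
terms in \eqref{eq:H} are nonnegative. This suggests that Theorem
\ref{thm:uniform} has a floating point counterpart, which we have not proved.
It would also be of interest to treat sources with unequal traffic.

\appendix

\section{Proofs of results}\label{sec:proofs}

For a polynomial $A$ of degree $b$, write
\[
 a_k(x)=\frac{1}{k!}\frac{d^kA}{dx^k}(x),\qquad T_k=a_k^2-a_{k-1}a_{k+1}.
\]
It is classical that log-concavity of positive Taylor coefficients persists as
the base point moves to the right; see Brenti \cite{brenti}, and Gurvits
\cite{gurvits} for an approach through differential equations. We include a
proof of the strict form that we need.

\begin{lem}\label{lem:shift}
Suppose that $a_k(x_0)>0$ for $0\leq k\leq b$ and $T_k(x_0)\geq0$ for
$1\leq k\leq b$. Then all of these $a_k$ and $T_k$ are positive on
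$(x_0,\infty)$.
\end{lem}

\begin{proof}
Expanding about $x_0$ shows that $a_0,\ldots,a_b$ are positive on
$[x_0,\infty)$. In particular, $T_b=a_b^2>0$. For $1\leq k<b$, the relation
$a_k'=(k+1)a_{k+1}$ gives
\[
 T_k'=(k+2)(a_ka_{k+1}-a_{k-1}a_{k+2})
 =\frac{k+2}{a_k}\bigl(a_{k+1}T_k+a_{k-1}T_{k+1}\bigr).
\]
If $T_{k+1}>0$ on $(x_0,\infty)$, it follows that
$T_k(x)\exp\bigl(-(k+2)\int_{x_0}^{x}a_{k+1}/a_k\bigr)$ is strictly increasing.
It is nonnegative at $x_0$, so $T_k>0$ on $(x_0,\infty)$. Downward induction on
$k$ completes the proof.
\end{proof}

\begin{lem}\label{lem:taylor}
Let $A=h_0$ be as in \eqref{eq:h}. Then $a_0,\ldots,a_b$ and $T_1,\ldots,T_b$
are positive on $[0,\infty)$. If $c=1$ or $c\geq2$, they are positive on
$(-1,\infty)$. If $1<c<2$, then $T_k(-1)<0$ for $0<k<b$.
\end{lem}

\begin{proof}
The numbers $a_k(0)=b^{(k)}/(c)_k$ are positive, and their successive ratios
$(b-k)/(c+k)$ strictly decrease. Hence $T_k(0)>0$, and Lemma \ref{lem:shift}
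gives the first claim.

If $c=1$, then $A(x)=(1+x)^b$ and $a_k(x)=\binom{b}{k}(1+x)^{b-k}$. The second
claim follows from the strict log-concavity of the binomial coefficients.

If $c>1$, then
\[
 A(x)=(c-1)\int_0^1(1-t)^{c-2}(1+tx)^b\,dt,
\]
as one sees by expanding in powers of $x$ and evaluating the beta integrals.
Expanding $1+tx=(1-t)+t(1+x)$ instead gives
\[
 a_k(-1)=(c-1)\,b^{(k)}\,\frac{\Gamma(b+c-1-k)}{\Gamma(b+c)}>0
 \qquad(0\leq k\leq b).
\]
Therefore
\begin{equation}
 a_0(-1)=\frac{c-1}{b+c-1},\qquad
 \frac{a_{k+1}(-1)}{a_k(-1)}=\frac{b-k}{b-k+c-2}\qquad(0\leq k<b).
 \label{eq:ratios}
\end{equation}
For $c\geq2$ these ratios are nonincreasing in $k$, so Lemma \ref{lem:shift}
applies with $x_0=-1$. For $1<c<2$ they are strictly increasing, which gives
the last claim.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{lem:convex} and \ref{lem:schwarz}]
Take $b=m$ and $c=N-m$, so that $H(x)=h_0(x-1)$. Since $c$ is a positive
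integer, Lemma \ref{lem:taylor} applies on $(-1,\infty)$. The coefficients of
$H$ are the numbers $a_k(-1)$, which are nonnegative by continuity. For $x>0$,
with $a_k$ and $T_k$ evaluated at $x-1$,
\[
 (1/H)'=-\frac{a_1}{a_0^2}<0,\qquad
 (1/H)''=\frac{2T_1}{a_0^3}>0,\qquad
 \mathcal{S}(1/H)=\mathcal{S}H=-\frac{6T_2}{a_1^2}.
\]
Here we used the invariance of $\mathcal{S}$ under taking reciprocals. Finally,
$T_2>0$ if $m\geq2$, and $T_2=0$ if $m=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ode}]
The coefficients $t_k=m^{(k)}/(s+1)_k$ satisfy $(s+1+k)t_{k+1}=(m-k)t_k$.
Multiplying by $(x-1)^{k+1}$ and summing over $0\leq k\leq m$ gives
\[
 s(H-1)+(x-1)H'=m(x-1)H-(x-1)^2H'.
\]
Dividing by $H$ and using $m+s=N-1$, we get \eqref{eq:ode}.

Next, $x_B\geq1+\beta s/(N-1)\geq1$. The strictly decreasing function $f(P)-P$
is positive at zero, and negative at one because $H(1+\beta)>H(1)=1$. Thus
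$0<P^{\star}<1$. Since $H(P^{\star}+\beta)=1/P^{\star}>1$, we have
$P^{\star}+\beta>1$. Now \eqref{eq:ode} gives
\[
 0<\Lambda(P^{\star})=(N-1)\left(P^{\star}-1+\frac{m\beta}{N-1}\right),
\]
and hence $P^{\star}>B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The point $x^{\star}=P^{\star}+\beta>1$ satisfies
$x^{\star}-1/H(x^{\star})=\beta$, and $x\mapsto x-1/H(x)$ is strictly
increasing. Also, $|f'(P^{\star})|=H'(x^{\star})/H(x^{\star})^2$. If $N\geq2m$,
it follows that $|f'(P^{\star})|<m/(N-m)\leq1$. If $N<2m$, it follows that
\[
 |f'(P^{\star})|\leq1\iff x^{\star}\geq\xi\iff\alpha\leq\alpha_c.
\]

The map $g=f\circ f$ is bounded and strictly increasing on $[0,\infty)$. The
sequence $P_{2n}$ is therefore monotone and converges to a fixed point of $g$.
The fixed points of $g$ other than $P^{\star}$ form two-cycles of $f$, each
with one point on either side of $P^{\star}$. Put $w=(g')^{-1/2}$. The standard
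identities
\[
 \mathcal{S}g=\bigl((\mathcal{S}f)\circ f\bigr)(f')^2+\mathcal{S}f,\qquad
 w''=-\tfrac12\,w\,\mathcal{S}g
\]
and Lemma \ref{lem:schwarz} show that $w$ is convex, strictly so if $m\geq2$.
By the mean value theorem, $w$ takes the value one strictly between any two
fixed points of $g$.

Suppose $\alpha\leq\alpha_c$. Then $w(P^{\star})=1/|f'(P^{\star})|\geq1$. The
inequality is strict if $m=1$, since then $N\geq2m$. A two-cycle would give a
point with $w=1$ on each side of $P^{\star}$. This would force
$w(P^{\star})\leq1$, strictly if $m\geq2$, a contradiction. Thus
$P_{2n}\to P^{\star}$, and $P_{2n+1}=f(P_{2n})\to P^{\star}$ as well.

Suppose $\alpha>\alpha_c$. Then $m\geq2$ and $g'(P^{\star})>1$. If
$P_0\neq P^{\star}$, injectivity of $g$ gives $P_{2n}\neq P^{\star}$ for all
$n$. Such a sequence cannot converge to the repelling fixed point $P^{\star}$,
so its limit belongs to a two-cycle. The strictly convex function $w$ equals
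one at most twice. Hence $g$ has at most three fixed points, and the cycle is
unique.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
It remains to show that $\alpha_c>1/2$ when $N<2m$, and that $1/2$ is the
infimum. On $[1,\xi]$ the slope of $1/H$ is at most $-1$. Hence
$0<1/H(\xi)\leq2-\xi$, and $1/\alpha_c<\xi<2$.

Conversely, let $\gamma<2$. Choose a rational $\rho>1$ with $1+1/\rho>\gamma$,
and then $x\in(1,1+1/\rho)$ with $(1+\rho)(x-1)>\gamma$. Let $N\to\infty$ along
pairs with $m/(N-m)=\rho$. The $k$-th coefficient in \eqref{eq:H} is at most
$\rho^k$ and tends to $\rho^k$. By dominated convergence,
\[
 1/H(x)\to1-\rho(x-1),\qquad H'(x)/H(x)^2\to\rho>1.
\]
For large $N$, therefore, $\xi>x$ and $1/\alpha_c>x-1/H(x)>\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
Consider a step from $P\geq0$ to $\widehat P=P+\Delta$. Abbreviating $f=f(P)$
and $\kappa=\kappa(P)$, we have
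\begin{equation}
 \Delta=\frac{f-P}{1+\kappa f}<\frac1\kappa,\qquad
 \widehat P=f\cdot(1-\kappa\Delta)=f\cdot\frac{1+\kappa P}{1+\kappa f}>0.
 \label{eq:step}
\end{equation}
By Lemma \ref{lem:convex}, both $f$ and $1/f$ are convex on $[0,\infty)$.
Their tangent lines at $P$ give
\[
 f(\widehat P)\geq f\cdot(1-\kappa\Delta)=\widehat P,\qquad
 \frac{1}{f(\widehat P)}\geq\frac{1+\kappa\Delta}{f}.
\]
The first inequality says that $\widehat P\leq P^{\star}$, so the next step is
nonnegative. This proves monotonicity, as in \cite{ac}. Multiplying the second
by $\widehat P$ gives
\[
 0\leq1-\frac{\widehat P}{f(\widehat P)}\leq(\kappa\Delta)^2
 =\left(\frac{\kappa f}{1+\kappa f}\right)^2\left(1-\frac Pf\right)^2.
\]
Since $\kappa f=|f'(P)|\leq|f'(0)|$, we obtain $e_{n+1}\leq q^2e_n^2$. As
$0\leq e_1<1$, induction gives $e_n\leq q^{2^n-2}$. For $n\geq1$ we have
$f(P_n)\geq f(P^{\star})=P^{\star}$, so $1-P_n/P^{\star}\leq e_n$.

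It remains to estimate $|f'(0)|=H'(\beta)/H(\beta)^2$, which decreases in
$\beta$. If $\alpha\leq1$, it is at most $H'(1)=m/(N-m)$, so $q\leq m/N$. If
$s\geq1$, then \eqref{eq:ratios} gives
\[
 |f'(0)|\leq\frac{H'(0)}{H(0)^2}=\frac{m(m+s)}{s(m+s-1)}\leq\frac{m+1}{s},
\]
so $q\leq(m+1)/N$. If $s=0$, then $H(x)=x^m$ and $|f'(0)|=m\alpha^{m+1}$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:uniform} rest on the following estimates.
Put $y^{\star}=P^{\star}-B$ and
\[
 \ell(y)=\int_0^y\kappa(B+t)\,dt=\ln\frac{f(B)}{f(B+y)}.
\]

\begin{lem}\label{lem:growth}
Let $P=B+y$ and $x=P+\beta$, where $0\leq y\leq y^{\star}$. On this range:
\begin{enumerate}
\item[(a)] $x_B\leq x\leq2x_B$, and $x\kappa(P)$ is nondecreasing and at most $m$;
\item[(b)] $\Lambda'(P)\leq m$ and $\Lambda(P)\geq my$;
\item[(c)] $\kappa(P)/y$ is nonincreasing for $y>0$.
\end{enumerate}
Moreover, the number $R$ in \eqref{eq:R} satisfies
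\begin{equation}
 R\leq\ell(y^{\star})\leq2R.\label{eq:Rbounds}
\end{equation}
\end{lem}

\begin{proof}
The bounds on $x$ follow from $y^{\star}<1\leq x_B$. Write $H(x)=\sum p_kx^k$
with $p_k\geq0$. Then $x\kappa=xH'/H$ is the mean of the distribution on
$\{0,\ldots,m\}$ with weights $p_kx^k/H(x)$. Its derivative with respect to
$\ln x$ is the variance of that distribution. This proves (a).

We have $\Lambda'=m+sf'\leq m$. Since $f(P)\geq P$ for $P\leq P^{\star}$,
\[
 \Lambda(P)\geq(N-1)\left(P-1+\frac{m\beta}{N-1}\right)\geq(N-1)y\geq my.
\]
This proves (b). It follows that $y\Lambda'\leq\Lambda$, so $\Lambda/y$ is
nonincreasing. Dividing by the positive increasing function $x(x-1)$ and using
\eqref{eq:ode} gives (c).

Let $r=\ell(y^{\star})$, so that $f(B)=e^rP^{\star}$. By \eqref{eq:step}, one
step of Newton's method from $B$ leads to $f(B)e^{-2R}$. This point is at most
$P^{\star}$, so $r\leq2R$. By (a), $\kappa\geq\kappa(B)/2$ on $[B,P^{\star}]$,
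and hence $\kappa(B)y^{\star}\leq2r$. Using
$e^{2r}-1=2e^r\sinh r\geq2re^r$, we find
\[
 1+\kappa(B)f(B)=1+e^r\kappa(B)(y^{\star}+B)
 \leq1+2re^r+e^r\kappa(B)B\leq e^{2r}\bigl(1+\kappa(B)B\bigr).
\]
That is, $R\leq r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) If $m<s$, the claimed bound is negative, so assume $m\geq s$. Then
$\beta=1+s/m\leq2$ and $B=0$. On $[0,P^{\star}]$ we have $1\leq x\leq3$ and
$\Lambda=mP+sf\geq sf$. Also, $f''=(\kappa^2-\kappa')f$ is positive, so
$\kappa'<\kappa^2$. Differentiating \eqref{eq:ode} now gives
\begin{equation}
 m=(2x-1)\kappa+x(x-1)\kappa'+sf\kappa\leq(5+2\Lambda)\kappa.
 \label{eq:mbound}
\end{equation}

We claim that each step increases $\ell$ by at most seven. Let $\kappa_j$ and
$\Lambda_j$ denote values at $P_j$. The step from $P_j$ stays in
$[0,P^{\star}]$ and has length less than $1/\kappa_j$ by \eqref{eq:step}. If
$\Lambda_j\leq1$, then Lemma \ref{lem:growth}(a) and \eqref{eq:mbound} give
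$\kappa\leq m\leq7\kappa_j$ along the step, and the claim follows. If
$\Lambda_j>1$, then $m\leq7\Lambda_j\kappa_j$. In this case \eqref{eq:ode} and
$\Lambda'\leq m$ give
\[
 \kappa(P_j+t)\leq\kappa_j(1+mt/\Lambda_j)\leq\kappa_j(1+7\kappa_jt)
\]
along the step, so the increase is at most $1+7/2$. Thus $\ell(P_n)\leq7n$.

Lemma \ref{lem:growth}(c) gives $\kappa(t/2)\geq\kappa(t)/2$ for
$0<t\leq P^{\star}$. With \eqref{eq:Rbounds}, this yields
\begin{equation}
 7n\geq\ell(P^{\star}/2)\geq\frac{\ell(P^{\star})}{4}\geq\frac R4
 =\frac18\ln\bigl(1+\kappa(0)f(0)\bigr).\label{eq:7n}
\end{equation}
By \eqref{eq:H}, $1/f(0)=H(1+s/m)\leq\sum_{k\geq0}(s/(s+1))^k=s+1$. Hence
\eqref{eq:mbound} at $P=0$ gives
\[
 m\leq\bigl(5+2sf(0)\bigr)\kappa(0)\leq7(s+1)\kappa(0)f(0).
\]
It follows that $1+\kappa(0)f(0)\geq N/(7(N-m))$, and \eqref{eq:7n} proves (i).

(ii) Here $\kappa(P)=m/(P+\beta)$. By \eqref{eq:step}, each step multiplies
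$P+\beta$ by less than $1+1/m$, so $P_n+\beta\leq\beta e^{n/m}$. On the other
hand, $P^{\star}>B=1-\beta$, so $P_n+\beta\geq(1+\beta)/2$. Comparing the two
bounds proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We first show that
\begin{equation}
 y_0\leq y^{\star}\leq\tfrac{32}{3}\,y_0.\label{eq:initial}
\end{equation}
For $t>0$, let
\[
 V(t)=\frac{\Lambda(B)+mt}{x_B-1+t}
 =m-\bigl(m-x_B\kappa(B)\bigr)\frac{x_B-1}{x_B-1+t},
\]
where the second form comes from \eqref{eq:ode}. By Lemma \ref{lem:growth}(a),
$V$ is positive, nondecreasing and concave. Let $0<t\leq y^{\star}$, $P=B+t$
and $x=x_B+t$. Parts (a) and (b) of that lemma give
\[
 x\kappa(P)=\frac{\Lambda(P)}{x-1}\leq V(t)
 \leq x_B\kappa(B)+\frac{\Lambda(P)}{x-1}\leq2x\kappa(P).
\]
Since $x_B\leq x\leq2x_B$, it follows that
\begin{equation}
 \frac{V(t)}{4x_B}\leq\kappa(B+t)\leq\frac{V(t)}{x_B}.\label{eq:V}
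\end{equation}
Furthermore,
\[
 \tfrac34\,yV(y/2)\leq\int_0^yV(t)\,dt\leq yV(y/2).
\]
The upper bound is Jensen's inequality. For the lower bound, use
$V(t)\geq(2t/y)V(y/2)$ on $(0,y/2]$ and $V(t)\geq V(y/2)$ on $[y/2,y]$. Putting
$U(y)=yV(y/2)/x_B$ and integrating \eqref{eq:V}, we get
$\frac{3}{16}U(y^{\star})\leq\ell(y^{\star})\leq U(y^{\star})$. By
\eqref{eq:Rbounds},
\[
 R\leq U(y^{\star})\leq\tfrac{32}{3}R.
\]
Equation \eqref{eq:start} says precisely that $U(y_0)=R$. Since $U(y)/y$ is
positive and nondecreasing, \eqref{eq:initial} follows.

We now examine one step. On $(0,y^{\star}]$, let
\[
 D(y)=\psi'(B+y)=\frac{1}{B+y}+\kappa(B+y).
\]
By Lemma \ref{lem:growth}(c), $D(y)/y$ is nonincreasing. By Lemma
\ref{lem:growth}(a),
\[
 yD(y)=\frac{y}{B+y}+\frac{y}{x_B+y}\cdot(x_B+y)\kappa(B+y)
\]
is nondecreasing. Suppose that $0<y_n\leq y^{\star}$. For
$y_n\leq y\leq y^{\star}$, these two facts give
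$y_n/y\leq D(y)/D(y_n)\leq y/y_n$. Integrating over $[y_n,y^{\star}]$ and using
$\psi(P^{\star})=0$, we obtain
\[
 y_n\ln\frac{y^{\star}}{y_n}\leq-\frac{\psi(P_n)}{\psi'(P_n)}
 \leq\frac{(y^{\star})^2-y_n^2}{2y_n}.
\]
With $d_n=\ln(y^{\star}/y_n)$, substitution in \eqref{eq:log} gives
\[
 y_n^2(1+2d_n)\leq y_{n+1}^2\leq(y^{\star})^2.
\]
By induction, the iteration is well defined, nondecreasing and bounded by
$y^{\star}$, and
\[
 0\leq d_{n+1}\leq\varphi(d_n),\qquad\text{where }
 \varphi(d)=d-\tfrac12\ln(1+2d).
\]
On $[0,\infty)$, $\varphi$ is increasing and $\varphi(d)\leq d^2$. By
\eqref{eq:initial}, $d_0\leq\ln(32/3)<2.37$. Applying $\varphi$ four times
gives
\[
 d_1<1.5,\qquad d_2<0.81,\qquad d_3<0.33,\qquad d_4<0.1.
\]
Hence $d_n\leq10^{-2^{n-4}}$ for $n\geq4$. Finally, since
$P^{\star}\geq y^{\star}$,
\[
 1-\frac{P_n}{P^{\star}}=\frac{y^{\star}-y_n}{P^{\star}}
 \leq1-e^{-d_n}\leq d_n.\qedhere
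\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turan}]
For $A=h_0$, termwise differentiation gives $a_k=b^{(k)}h_k/(c)_k$. Thus $T_k$
is a positive multiple of the left side of \eqref{eq:turan} minus the right
side. All three claims follow from Lemma \ref{lem:taylor}, the last by
continuity at $x=-1$.
\end{proof}

\end{document}
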